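\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Om}{\bm\Omega}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\bA}{\bm A}
\newcommand{\bM}{\bm M}
\newcommand{\bX}{\bm X}

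\title{A One-Third Law for\\ High-Dimensional Covariance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null limits of the Li--Chen statistic for equality of two
high-dimensional covariance matrices, and of its \(F\)-type version, are
classified when the common covariance matrix has a diffuse spectrum. No
factor or elliptical model is assumed. The only moment condition is uniform
integrability of the fourth power of the standardized inner product of two
observations. Normal-reference theory allows any division of the limiting
variance between a normal variable and a weighted chi-square series. We show
that the series always carries less than one third of the variance, and that
every series obeying this restriction occurs, even with identity covariance.
As a consequence, the worst-case asymptotic size of the nominal 5\%
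\(F\)-type test lies between 5.56\% and 5.65\%, whereas the size of the
Li--Chen test can approach 50\%. For tests of equality of moment tensors of
even order \(q\), one third is replaced by the sharp constant
\(\binom q{q/2}/\binom{2q}q\).
\end{abstract}

\section{Introduction}\label{sec:intro}
Tests for high-dimensional covariance matrices are usually justified by two
assumptions. One requires that no eigenvalue of the covariance matrix
dominates. The other specifies how the coordinates depend on each other
beyond their correlations. We ask how much of the null distribution is
determined by the first assumption alone.

For \(i=1,2\), let \(\bX_{i1},\ldots,\bX_{in_i}\) be a random sample from a
population on \(\R^p\) with unknown mean \(\bm\mu_i\) and covariance matrix
\(\Sig_i\). The samples are independent. We study the hypothesis
\begin{equation}\label{eq:null}
 H_0:\Sig_1=\Sig_2=\Sig,
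\end{equation}
which leaves the two populations otherwise free to differ. The dimension and
the populations may change with \(n=n_1+n_2\).

\citet{LiChen2012} proposed an unbiased estimator of
\(\|\Sig_1-\Sig_2\|_F^2\) and proved its asymptotic normality for diffuse
\(\Sig\) in a factor model with eight moments. \citet{Dornemann2025} obtained
the same null limit for elliptical populations with a concentrated radius.
Without a model of this kind, \citet{WangZhuZhang2024}, building on
\citet{WangXu2022}, showed that the standardized known-mean statistic has
limits of the form
\begin{equation}\label{eq:zeta}
 \zeta_c=\sqrt{1-\|c\|^2}\,Z_0+\frac1{\sqrt2}\sum_{r\ge1}c_r(Z_r^2-1),
 \qquad \|c\|^2=\sum_{r\ge1}c_r^2\le1.
\end{equation}
Here \(Z_0,Z_1,\ldots\) are independent standard normal variables, and the
\(c_r\) are limits of normalized eigenvalues of the covariance matrix of the
outer-product features. \citet{Wang2026} extended \eqref{eq:zeta} to unknown
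means and introduced an \(F\)-type calibration. That test has the correct
asymptotic size if the \emph{feature} spectrum is diffuse, a property which
was deduced from diffuseness of \(\Sig\) in a factor model.

Outside such models, the feature spectrum can have spikes although
\(\Sig=\bm I_p\). \citet{BKT2026} relate large eigenvalues of the
fourth-moment operator to mixture structure. For linear spectral statistics
with \(p\) proportional to \(n\), the effects of mixtures and of general
fourth cumulants were studied by \citet{LiYao2018} and \citet{YinZhou2026}.
To our knowledge, it has not been asked which of the laws \eqref{eq:zeta}
can occur when \(\Sig\) is diffuse.

The answer is that \(\zeta_c\) occurs if and only if \(\|c\|^2<1/3\). The
reason is that a fourth cumulant is symmetric in its four indices. A spike
\(A_{ab}A_{cd}\) in the feature covariance is therefore accompanied by
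\(A_{ac}A_{bd}\) and \(A_{ad}A_{bc}\). When \(\Sig\) is diffuse, these three
tensors are asymptotically orthogonal and the last two have no large
eigenvalues. Each chi-square component thus brings a normal component with
twice its variance.

We also determine which variances are compatible with each limit, and this
gives the exact set of limits of the Li--Chen statistic with its usual
standardization. The classification yields a size guarantee for the
\(F\)-type test that needs no condition on the feature spectrum. Finally, we
find the corresponding constant for moment tensors of every even order.

Section~\ref{sec:main} states the results. Section~\ref{sec:examples} works
out three examples, and Section~\ref{sec:discussion} lists what remains
open. All proofs of the main results are in the appendices.

\section{Main results}\label{sec:main}
\subsection{Test statistics and assumptions}\label{sec:statistics}
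Let \(\bm S_i\) be the unbiased sample covariance matrix of group \(i\). Let
\(D_i\) be the average of
\(\{(\bX_{ia}-\bX_{ib})^\top(\bX_{ic}-\bX_{id})\}^2/4\) over distinct
\(a,b,c,d\), and put
\[
 U=D_1+D_2-2\tr(\bm S_1\bm S_2),\qquad
 B=\sum_{i=1}^2\{\tr(\bm S_i^2)-D_i\}.
\]
The statistics of \citet{LiChen2012} and \citet{Wang2026} are, respectively,
\[
 L=\frac{U}{2D_1/n_2+2D_2/n_1},\qquad F=1+\frac UB.
\]
The Li--Chen test rejects when \(L\) exceeds the normal quantile
\(z_{1-\alpha}\).

To describe the critical value of \(F\), write
\(\eps_{ij}=\bX_{ij}-\bm\mu_i\) and
\(\Om_i=\Cov\{\svec(\eps_{i1}\eps_{i1}^\top)\}\), where \(\svec\) is the
isometric vectorization of symmetric matrices. Each group is split into
disjoint blocks of four. For a block \(\bX_1,\ldots,\bX_4\), set
\(\bm a=(\bX_1-\bX_2)/\sqrt2\), \(\bm b=(\bX_3-\bX_4)/\sqrt2\) and
\[
 \bm K=\svec(\bm a\bm a^\top-\bm b\bm b^\top)^{\otimes2}
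       -\tfrac12\svec(\bm a\bm b^\top+\bm b\bm a^\top)^{\otimes2}.
\]
Then \(\E\bm K=\Om_i\) in group \(i\) \citep[Section~2.3]{Wang2026}.
Averaging \(\tr(\bm K\bm K')\) over pairs of distinct blocks gives unbiased
estimates of \(\tr(\Om_1^2)\), \(\tr(\Om_1\Om_2)\) and \(\tr(\Om_2^2)\).
These may be averaged over partitions chosen independently of the data.
Denote their positive parts by \(\widehat s_1,\widehat s_{12},\widehat s_2\),
and let
\[
 \widehat J=\frac{\widehat s_1}{n_1^2}+\frac{2\widehat s_{12}}{n_1n_2}
            +\frac{\widehat s_2}{n_2^2},\quad
 \widehat R=\sum_{i=1}^2\frac{\widehat s_i}{n_i^2(n_i-1)},\quad
 \widehat d_1=\frac{B^2}{\widehat J},\quad
 \widehat d_2=\frac{B^2}{\widehat R}.
\]
The \(F\)-type test rejects when \(B,\widehat J,\widehat R\) are positive and
\(F\) exceeds the \(1-\alpha\) quantile of
\(F_{\widehat d_1,\widehat d_2}\). The standardized statistic is
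\(F_{\rm st}=(\widehat d_1/2)^{1/2}(F-1)\). Undefined ratios are set to zero.

Under \(H_0\), both populations can be summarized by one random vector. Let
\(\eps\) have the law of \(\eps_{11}\) with probability \(n_2/n\) and that of
\(\eps_{21}\) with probability \(n_1/n\). With an independent copy \(\eps'\),
define
\[
 \tau=\tr(\Sig^2),\qquad H=\eps^\top\eps'/\sqrt\tau,\qquad
 \Om=\Cov\{\svec(\eps\eps^\top)\}=(n_2\Om_1+n_1\Om_2)/n.
\]

\begin{assumption}\label{ass:diffuse}
As \(n\to\infty\), the ratio \(n_1/n\) stays in a compact subset of
\((0,1)\), \(\tau>0\), and \(\|\Sig\|_{\rm op}^2/\tau\to0\).
\end{assumption}

\begin{assumption}\label{ass:ui}
The variables \(H^4\), indexed by \(n\), are uniformly integrable.
\end{assumption}

There is no restriction on \(p/n\). Assumption~\ref{ass:ui} holds if, for
some \(a>4\) and \(C<\infty\),
\begin{equation}\label{eq:marginal}
 \E|\bm u^\top\eps_{i1}|^a\le C(\bm u^\top\Sig\bm u)^{a/2}
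 \qquad(\bm u\in\R^p,\ i=1,2).
\end{equation}
Indeed, conditioning on \(\eps'\) and applying Minkowski's inequality in an
eigenbasis of \(\Sig\) give \(\E|H|^a\le C^2\). Condition
\eqref{eq:marginal} holds with \(a=8\) in the models of \citet{LiChen2012}
and \citet{Dornemann2025}. By inequality (E.1) of \citet{Wang2026}, it also
follows from the feature-kurtosis condition of that paper.

\subsection{The feature spectrum}\label{sec:spectrum}
Let \(\gamma_{n1}\ge\gamma_{n2}\ge\cdots\) be the eigenvalues of
\(\Om/\tau\), followed by zeros, and put
\[
 \rho_n=\tr(\Om^2)/(2\tau^2),\qquad v_n=\Var(\eps^\top\Sig\eps)/\tau^2.
\]
Expanding \(\tr(\Om^2)\) gives
\begin{equation}\label{eq:H4}
 \E H^4=1+2\rho_n+2v_n,
\end{equation}
so these quantities are bounded. Call a subsequence \emph{regular} if
\(\rho_n\to\rho\), \(v_n\to v\) and \(\gamma_{nr}\to\gamma_r\) for each
\(r\). Every subsequence contains a regular one. Along it, define
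\(\sigma\ge0\) by
\[
 \sigma^2=\rho-\tfrac12\|\gamma\|^2.
\]
The sequence \(\gamma\) belongs to the set \(\ell^2_\downarrow\) of
nonnegative, nonincreasing, square-summable sequences. It describes the
spikes of \(\Om\), and \(\sigma^2\) measures the rest of the spectrum.

\begin{theorem}[Constraint on the feature spectrum]\label{thm:spectrum}
Suppose that \(H_0\) and Assumptions~\ref{ass:diffuse}--\ref{ass:ui} hold.
Along every regular subsequence,
\begin{equation}\label{eq:constraint}
 \sigma^2\ge1+\|\gamma\|^2+2v.
\end{equation}
If \(v=0\), then also \(\gamma_1\le1\).
\end{theorem}

In particular \(\rho\ge1\), which is the value for Gaussian data, and
\(\liminf\E H^4\ge3\). For isotropic distributions on a sphere, this last
bound is classical \citep{Sidelnikov1974}. The new feature of
\eqref{eq:constraint} is the term \(\|\gamma\|^2\).

\subsection{Asymptotic null distribution}\label{sec:limits}
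For \(\sigma\ge0\) and \(\gamma\in\ell^2_\downarrow\), let
\[
 W_{\sigma,\gamma}=\sigma Z_0+\frac12\sum_{r\ge1}\gamma_r(Z_r^2-1).
\]
The next proposition is the counterpart of \citet[Corollary~1]{Wang2026},
with Assumption~\ref{ass:ui} in place of eighth-moment conditions.

\begin{proposition}[Limits of the feasible statistics]\label{prop:limit}
Under the assumptions of Theorem~\ref{thm:spectrum}, along a regular
subsequence,
\[
 L\Rightarrow W_{\sigma,\gamma},\qquad
 F_{\rm st}\Rightarrow\zeta_c,\qquad c=\gamma/\sqrt{2\rho}.
\]
The rejection probability of the \(F\)-type test tends to
\(\Pp(\zeta_c>z_{1-\alpha})\).
\end{proposition}

Call a law an \emph{attainable limit} of a statistic if it is a
subsequential limit in distribution for some sequence of populations
satisfying \(H_0\) and Assumptions~\ref{ass:diffuse}--\ref{ass:ui}.

\begin{theorem}[The one-third law]\label{thm:classification}
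\leavevmode
\begin{enumerate}
\item[(a)] The attainable limits of \(F_{\rm st}\) are exactly the laws of
\(\zeta_c\) with \(c\in\ell^2_\downarrow\) and \(\|c\|^2<1/3\).
\item[(b)] The attainable limits of \(L\) are exactly the laws of
\(W_{\sigma,\gamma}\) with \(\gamma\in\ell^2_\downarrow\) and either
\[
 \sigma^2>1+\|\gamma\|^2,\qquad\text{or}\qquad
 \sigma^2=1+\|\gamma\|^2\ \text{ and }\ \gamma_1\le1.
\]
\end{enumerate}
Each of these limits occurs with two identical populations and
\(\Sig=\bm I_p\), for any prescribed dimensions \(p\to\infty\) and any sample
sizes allowed by Assumption~\ref{ass:diffuse}.
\end{theorem}

The populations used in the proof are Gaussian white noise in which a random
set of coordinates is replaced by zero and the others are rescaled. Changing
the law of that set produces every limit.

\begin{corollary}[Fourth-moment criteria]\label{cor:kurtosis}
Under the assumptions of Theorem~\ref{thm:spectrum}, \(L\Rightarrow N(0,1)\)
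if and only if \(\E H^4\to3\). If, for a fixed \(\kappa\ge3\),
\(\E(\bm u^\top\eps_{i1})^4\le\kappa(\bm u^\top\Sig\bm u)^2\) for all
\(\bm u\) and \(i\), then the limits \(\zeta_c\) in
Proposition~\ref{prop:limit} satisfy
\begin{equation}\label{eq:kurtosis}
 \|c\|^2\le\frac{\kappa-3}{3(\kappa-1)}.
\end{equation}
\end{corollary}

Section~\ref{sec:examples} shows that \eqref{eq:kurtosis} is attained for
\(\kappa=3,6,9,\ldots\).

\begin{remark}[Diffuseness cannot be weakened]
Suppose that \(\|\Sig\|_{\rm op}^2/\tau\ge\delta>0\). Take independent
principal components, all Gaussian except the first, which has kurtosis
\(\kappa\ge3\). Then \(\gamma_{n1}\ge(\kappa-1)\delta\), while
\(\sum_{r\ge2}\gamma_{nr}^2\le4\). Hence \(c_1\) is arbitrarily close to one
when \(\kappa\) is large, however small \(\delta\) is.
\end{remark}

\subsection{Accuracy of the \(F\) approximation}\label{sec:size}
Let \(\alpha^*\) be the supremum of \(\limsup_n\Pp(\text{reject})\) for the
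\(F\)-type test, taken over all sequences satisfying \(H_0\) and
Assumptions~\ref{ass:diffuse}--\ref{ass:ui}. The preceding results give
\begin{equation}\label{eq:alphastar}
 \alpha^*=\sup\{\Pp(\zeta_c>z_{1-\alpha}):
                c\in\ell^2_\downarrow,\ \|c\|^2<1/3\}.
\end{equation}
This infinite-dimensional supremum is controlled by a one-parameter family.
For real \(\nu\ge1\) and \(\chi^2_\nu\) independent of \(Z_0\), set
\[
 G_\alpha(\nu)=\Pp\Big\{\sqrt{2/3}\,Z_0
       +\frac{\chi^2_\nu-\nu}{\sqrt{6\nu}}>z_{1-\alpha}\Big\}.
\]

\begin{theorem}[Worst-case asymptotic size]\label{thm:size}
For \(0<\alpha<1/2\),
\begin{equation}\label{eq:sandwich}
 \sup_{\nu\in\{1,2,\ldots\}}G_\alpha(\nu)\le\alpha^*
 \le\sup_{\nu\in[1,\infty)}G_\alpha(\nu).
\end{equation}
For \(\alpha=0.05\), we have \(0.0556<\alpha^*<0.0565\). Over the same class
of populations, every number in \([\alpha,1/2)\) is a limiting rejection
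probability of the Li--Chen test.
\end{theorem}

At the 5\% level, estimating the variance correctly therefore removes almost
all of the possible size inflation. The relative error is larger at smaller
levels. With \(z=z_{1-\alpha}\), conditioning on \(Z_0\) gives
\begin{equation}\label{eq:G2}
 G_\alpha(2)=1-\Phi\Big(\frac{\sqrt3z+1}{\sqrt2}\Big)
     +e^{-\sqrt3z}\,\Phi\Big(\frac{\sqrt3z-1}{\sqrt2}\Big).
\end{equation}
This is approximately \(0.05562\), \(0.0177\) and \(0.0047\) for
\(\alpha=0.05\), \(0.01\) and \(0.001\).

\subsection{Moment tensors of higher order}\label{sec:higher}
Let \(q\ge2\), suppose that the means are known, and consider the hypothesis
\(\E\eps_{11}^{\otimes q}=\E\eps_{21}^{\otimes q}\). The squared Frobenius
distance between these tensors has the unbiased estimator
\begin{equation}\label{eq:Uq}
 U_q=\sum_{i=1}^2\frac1{n_i(n_i-1)}\sum_{j\ne k}(\eps_{ij}^\top\eps_{ik})^q
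     -\frac2{n_1n_2}\sum_{j,k}(\eps_{1j}^\top\eps_{2k})^q.
\end{equation}
The covariance matrices may now differ. We put \(\Sig=\E\eps\eps^\top\) for
the mixture \(\eps\), and define \(\tau\) and \(H\) as before.

\begin{theorem}[The constant for order \(q\)]\label{thm:higher}
Suppose that \(\E\eps_{11}^{\otimes q}=\E\eps_{21}^{\otimes q}\), that
Assumption~\ref{ass:diffuse} holds, and that \(H^{2q}\) is uniformly
integrable. Every subsequential limit of \(U_q/\sqrt{\Var(U_q)}\) is the law
of some \(\zeta_c\) with
\[
 \|c\|^2\le\omega_q:=\binom{2m}{m}\Big/\binom{2q}{q},
 \qquad m=\lfloor q/2\rfloor.
\]
For even \(q\), no smaller constant is valid.
\end{theorem}

Thus \(\omega_2=1/3\), \(\omega_4=3/35\) and \(\omega_6=5/231\). The
numerator of \(\omega_q\) comes from Sperner's theorem on antichains.

\section{Examples}\label{sec:examples}
In each example the two populations are equal,
\(\bm g\sim N_p(\bm0,\bm I_p)\), and \(\Gam\) denotes the feature covariance
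of \(N_p(\bm0,\Sig)\).

\paragraph{Scale mixtures.}
Let \(\eps=\sqrt R\,\Sig^{1/2}\bm g\), where \(\Sig\) is diffuse and
\(R\ge0\) is independent of \(\bm g\), with a fixed law of mean one and
finite variance \(u\). Then \(\Om=(1+u)\Gam+u\svec(\Sig)^{\otimes2}\), so
\[
 \gamma=(u,0,\ldots),\qquad \sigma=1+u,\qquad v=u,\qquad
 \|c\|^2=\frac{u^2}{u^2+2(1+u)^2}.
\]
Equality holds in \eqref{eq:constraint}, and \(\|c\|^2\uparrow1/3\) as
\(u\to\infty\). The multivariate \(t_\nu\) law is covered for every
\(\nu>4\), with \(u=2/(\nu-4)\).

\paragraph{Subpopulations on disjoint coordinates.}
Divide the coordinates into a fixed number \(k\) of equal sets and choose one
uniformly. Let \(\eps\) equal \(\sqrt k\,\bm g\) on that set and zero
elsewhere. Then \(\Sig=\bm I_p\), and all linear marginals have kurtosis at
most \(3k\). Formula \eqref{eq:maskOmega} below gives
\(\gamma_1=\cdots=\gamma_{k-1}=1\), \(\gamma_k=0\) and \(\sigma^2=k\). This
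is a boundary case of Theorem~\ref{thm:classification}(b), and
\(\|c\|^2=(k-1)/(3k-1)\) attains \eqref{eq:kurtosis}. Although
\(\|\eps\|^2/p\to1\) in probability, the limit is nonnormal for \(k\ge2\).

\paragraph{Independent coordinates.}
For independent standardized coordinates with kurtosis \(\kappa\), one finds
\(\rho_n=1+\{(\kappa-1)^2-2\}/(2p)\). This suggests
\(1-\Phi(z_{1-\alpha}/\sqrt{\rho_n})\) as a finite-sample approximation to
the size of the Li--Chen test. For standardized \(\chi^2_1\) coordinates and
\(\alpha=0.05\), it gives 16.9\% at \(p=50\) and 8.9\% at \(p=200\). The
simulated sizes in \citet[Table~2]{Wang2026} are 15.29\% and 8.62\%.

\section{Concluding remarks}\label{sec:discussion}
A diffuse covariance spectrum does not make a Frobenius covariance statistic
asymptotically normal. Under Assumption~\ref{ass:ui}, it forces a normal
component with more than two thirds of the variance, and it places no other
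restriction on the weights in \eqref{eq:zeta}. This suffices to keep the
asymptotic size of the nominal 5\% \(F\)-type test below 5.65\%.

The results are asymptotic and give no rate of convergence. We have not
shown that the supremum in \eqref{eq:alphastar} is approached with equal
weights, which would make the first inequality in \eqref{eq:sandwich} an
equality. The best constant in Theorem~\ref{thm:higher} for odd \(q\) is also
left open.

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Constraints on the feature spectrum}\label{app:spectrum}
The letter \(C\) stands for constants that do not depend on \(n\). Except in
explicit constructions, we multiply the observations by \(\tau^{-1/4}\). Then
\(\tau=1\), \(H=\eps^\top\eps'\) and \(\|\Sig\|_{\rm op}\to0\). The mixing
weights are bounded below, so integrability conditions on \(H\) pass to the
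inner product of any two distinct centered observations. Also,
\(\E H^{2q}<\infty\) implies \(\E\|\eps\|^{2q}<\infty\), because the vectors
\(\bm y\) with \(\E(\bm y^\top\eps)^{2q}<\infty\) form a subspace that
contains \(\eps\) almost surely.

For a tensor, \(\|\cdot\|\) is the Frobenius norm and \(\Sym\) is the average
over permutations of the indices, an orthogonal projection. For a symmetric
tensor \(\bA\) of order \(q\), let \(\|\bA\|_{(i)}\) be its operator norm as
a \(p^i\times p^{q-i}\) matrix. Put \(\bM_q=\E\eps^{\otimes q}\).

\begin{lemma}[Weighted moment tensors are diffuse]\label{lem:flat}
Let \(q\ge2\). Suppose that \(\|\Sig\|_{\rm op}\to0\) and that \(H^{2q}\) is
uniformly integrable. For functions \(f=f_n\) with \(\E f(\eps)^2\le1\),
write \(\bA(f)=\E\{f(\eps)\eps^{\otimes q}\}\) and
\(f_K=f\ind\{|f|\le K\}\). Then
\[
 \lim_{K\to\infty}\sup_n\|\bA(f-f_K)\|=0,\qquad \|\bA(f)\|_{(1)}\to0.
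\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
 \|\bA(f-f_K)\|^2=\E\{(f-f_K)(\eps)\,(f-f_K)(\eps')\,H^q\}
 \le\big(\E[H^{2q}\ind\{|f(\eps)|>K\}]\big)^{1/2}.
\]
The event has probability at most \(K^{-2}\), so uniform integrability gives
the first assertion. The contraction of \(\bA(f_K)\) with a unit vector
\(\bm u\) has squared norm
\[
 \E\{f_K(\eps)f_K(\eps')(\bm u^\top\eps)(\bm u^\top\eps')H^{q-1}\}
 \le K^2\|\Sig\|_{\rm op}(\E H^{2q-2})^{1/2}.
\]
Let \(n\to\infty\) and then \(K\to\infty\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}}
Identify \(\Om\) with the tensor \(\bM_4-\Sig\otimes\Sig\), acting on
symmetric matrices. Likewise
\(\Gamma_{abcd}=\Sigma_{ac}\Sigma_{bd}+\Sigma_{ad}\Sigma_{bc}\). The
difference \(\bm{\mathcal C}=\Om-\Gam\) is the fourth cumulant tensor of
\(\eps\), which is symmetric. Hence
\[
 \langle\Gam,\bm{\mathcal C}\rangle
 =2\langle\Sig\otimes\Sig,\bm{\mathcal C}\rangle
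 =2\{v_n-2\tr(\Sig^4)\}.
\]
Since \(\|\Gam\|^2=2+2\tr(\Sig^4)\), we obtain
\begin{equation}\label{eq:pythagoras}
 2\rho_n=2+\|\bm{\mathcal C}\|^2+4v_n-6\tr(\Sig^4),
\end{equation}
where \(\tr(\Sig^4)\le\|\Sig\|_{\rm op}^2\to0\). This proves the theorem if
\(\gamma=0\).

Otherwise fix \(k\) with \(\gamma_k>0\). Let \(\bA_1,\ldots,\bA_k\) be
orthonormal symmetric eigenmatrices of \(\Om\) for
\(\gamma_{n1},\ldots,\gamma_{nk}\). The functions
\(f_r(\bm x)=\gamma_{nr}^{-1/2}\{\bm x^\top\bA_r\bm x-\tr(\bA_r\Sig)\}\)
satisfy \(\E f_r(\eps)^2=1\) and \(\bA(f_r)=\gamma_{nr}^{1/2}\bA_r\). By
Lemma~\ref{lem:flat}, \(\|\bA_r\|_{\rm op}\to0\). Put
\(\bm T=\sum_{r\le k}\gamma_r\bA_r\otimes\bA_r\) and
\(s_k=\sum_{r\le k}\gamma_r^2\). Then
\begin{align*}
 \langle\bm{\mathcal C},\bm T\rangle
 &=\sum_{r\le k}\gamma_r\{\gamma_{nr}-2\tr(\bA_r\Sig\bA_r\Sig)\}\to s_k,\\
 \|\Sym\bm T\|^2
 &=\frac{s_k}3+\frac23\sum_{r,s\le k}\gamma_r\gamma_s
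            \tr(\bA_r\bA_s\bA_r\bA_s)\to\frac{s_k}3,
\end{align*}
because the two traces are at most \(\|\Sig\|_{\rm op}^2\) and
\(\|\bA_r\|_{\rm op}^2\) in absolute value. By symmetry,
\(\langle\bm{\mathcal C},\bm T\rangle\le\|\bm{\mathcal C}\|\,\|\Sym\bm T\|\).
Thus \(\liminf\|\bm{\mathcal C}\|^2\ge3s_k\). Taking the supremum over \(k\)
in \eqref{eq:pythagoras} gives
\begin{equation}\label{eq:rhobound}
 2\rho\ge2+3\|\gamma\|^2+4v,
\end{equation}
which is \eqref{eq:constraint}.

For the last assertion, take \(f=f_1\) and truncate it at level \(K\). The
inequality \(2ab\le a^2+b^2\) gives
\[
 \|\bA(f_K)\|^2=\E\{f_K(\eps)f_K(\eps')H^2\}
 \le\E\{f_K(\eps)^2\,\eps^\top\Sig\eps\}\le1+K^2\sqrt{v_n}.
\]
If \(v=0\), then \(\sqrt{\gamma_1}\le1+\sup_n\|\bA(f-f_K)\|\) for every
\(K\). Lemma~\ref{lem:flat} completes the proof.

\section{Null limits and their attainment}\label{app:limits}
The following lemma uses the Lindeberg replacement argument of
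\citet{WangXu2022} and \citet{Wang2026}, together with a truncation. Put
\(w_n=1/n_1+1/n_2\).

\begin{lemma}[Known-mean limit]\label{lem:invariance}
Under the assumptions of Theorem~\ref{thm:higher}, let \(\gamma_{nr}\) be the
ordered eigenvalues of \(\Cov(\eps^{\otimes q})\). If
\(\gamma_{nr}\to\gamma_r\) for each \(r\) and
\(\sum_r\gamma_{nr}^2\to2\sigma^2+\|\gamma\|^2\), then
\(U_q/(2w_n)\Rightarrow W_{\sigma,\gamma}\), and the variances converge.
\end{lemma}

\begin{proof}
List the centered features \(\eps_{ij}^{\otimes q}-\bM_q\) as
\(\bm Y_1,\ldots,\bm Y_n\). Then
\[
 U_q/(2w_n)=n^{-1}\sum_{l<m}a_{lm}\langle\bm Y_l,\bm Y_m\rangle,
 \qquad |a_{lm}|\le C.
\]
The squares \(\langle\bm Y_l,\bm Y_m\rangle^2\) are uniformly integrable, by
the conditional Jensen inequality. This remains true when features are
replaced by independent centered Gaussian tensors with the same covariances.
If only \(\bm Y_m\) is replaced, the inner product is conditionally normal
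with the uniformly integrable variance
\(\E(\langle\bm Y_l,\bm Y_m\rangle^2\mid\bm Y_l)\). If both are replaced, its
fourth moment is at most nine times its squared variance.

Replace the features one at a time. At step \(l\), the terms containing
\(\bm Y_l\) add up to \(V_l/\sqrt n\), where
\(V_l=n^{-1/2}\sum_{m\ne l}a_{lm}\langle\bm Y_l,\bm Y_m\rangle\) and
\(a_{ml}=a_{lm}\). Given the other features, replacement preserves the first
two moments of \(V_l\). For a test function with three bounded derivatives,
Taylor's formula bounds the total change in expectation by
\begin{equation}\label{eq:lindeberg}
 C\max\E\{V_l^2\min(1,|V_l|/\sqrt n)\},
\end{equation}
with the maximum taken over all \(l\), before and after replacement. Given
\(\bm Y_l\), the summands of \(V_l\) are independent and centered. Truncate
the inner products at \(K\) and recenter them conditionally. This gives
\(V_l=V'+V''\) with \(\E V'^4\le CK^4\) and \(\E V''^2\le\delta(K)\), where
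\(\delta(K)\to0\) independently of \(l,n\). Hence \eqref{eq:lindeberg} is at
most \(C\{K^3/\sqrt n+\delta(K)\}\) for every \(K\), and tends to zero.

For Gaussian features, \(U_q\) is the squared distance between the two
feature means minus an unbiased trace estimate of its expectation. The
squared distance has the law of \(w_n\sum_r\gamma_{nr}Z_r^2\), and the
estimate has variance \(O(n^{-3})\). It remains to consider
\(\frac12\sum_r\gamma_{nr}(Z_r^2-1)\). Since
\(\gamma_{n,k+1}\le Ck^{-1/2}\), the terms with \(r>k\) have log
characteristic function
\(-\frac14t^2\sum_{r>k}\gamma_{nr}^2+O(|t|^3k^{-1/2})\). Letting
\(n\to\infty\) and then \(k\to\infty\) gives the limit. The variance of
\(U_q\) is unchanged by replacement, which proves the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}
Proposition~D.1 of \citet{Wang2026} computes \(\E(U-U_2)^2\) exactly under
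\(H_0\), assuming only finite fourth moments. For balanced samples it gives
\[
 \E(U-U_2)^2\le Cn^{-3}\{\tr(\Gam\Om_1)+\tr(\Gam\Om_2)\}+Cn^{-4}\tr(\Gam^2).
\]
All these traces are bounded here. By Lemma~\ref{lem:invariance},
\(U/(2w_n)\Rightarrow W_{\sigma,\gamma}\). Each \(D_i\) is a U-statistic with
mean one whose kernel has bounded second moment. Thus \(D_i\to_{\rm p}1\) and
\(L\Rightarrow W_{\sigma,\gamma}\).

For two blocks, \(\tr(\bm K\bm K')\) is a fixed polynomial of degree four in
the sixteen inner products between their centered observations. It is
therefore uniformly integrable. After truncation at \(K\), its average over
pairs of blocks has variance \(O(K^2/n)\), and the discarded part is
uniformly small in \(L^1\). So the errors of the three trace estimates tend
to zero in \(L^1\). Averaging over partitions and taking positive parts
preserve this property. Since
\(\max_i\tr(\Om_i^2)\ge2\rho_n\ge2-o(1)\), it follows that
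\[
 \widehat J/(2w_n^2\rho)\to_{\rm p}1,\qquad\Pp(\widehat R>0)\to1.
\]

We next show that \(nB\to_{\rm p}\infty\). Consider one group, of size \(k\),
and omit its index. The Gram formula in \citet[Section~2.1.3]{Wang2026} reads
\[
 k(k-2)(k-3)D=(k-1)^2(k-2)\tr(\bm S^2)+(k-1)(\tr\bm S)^2
              -k\sum_j\|\bX_j-\bar{\bX}\|^4.
\]
By Cauchy--Schwarz, \(k\sum_j\|\bX_j-\bar{\bX}\|^4\ge(k-1)^2(\tr\bm S)^2\).
Rearrangement gives
\[
 (k-1)\{\tr(\bm S^2)-D\}\ge(\tr\bm S)^2-\frac{k+1}{k-1}D.
\]
Moreover,
\[
 \tr\bm S=\frac1k\sum_j\|\eps_j\|^2+o_{\rm p}(1)
 \ge\frac1{\|\Sig\|_{\rm op}}\cdot\frac1k\sum_j\eps_j^\top\Sig\eps_j
   +o_{\rm p}(1).
\]
The last summands have mean one and bounded variance, so
\(\tr\bm S\to_{\rm p}\infty\), as required.

Consequently \(\Pp(B>0)\to1\) and \(\widehat d_1\to_{\rm p}\infty\). Also
\(\widehat d_1/\widehat d_2=\widehat R/\widehat J\le C/n\). When
\(\nu_1\to\infty\) and \(\nu_1/\nu_2\to0\), the central limit theorem shows
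that the \(1-\alpha\) quantile of \(F_{\nu_1,\nu_2}\) is
\(1+(2/\nu_1)^{1/2}\{z_{1-\alpha}+o(1)\}\). With probability tending to one,
the test therefore rejects exactly when
\(F_{\rm st}>z_{1-\alpha}+o_{\rm p}(1)\), and
\(F_{\rm st}=U/(2\widehat J)^{1/2}\). This ratio converges in law to
\(W_{\sigma,\gamma}/\sqrt\rho=\zeta_c\), which has a continuous distribution.

\subsection{Proof of Theorem~\ref{thm:classification}}
Necessity follows from Theorem~\ref{thm:spectrum} and
Proposition~\ref{prop:limit}. Indeed, \eqref{eq:rhobound} gives
\(\|c\|^2\le(1-1/\rho)/3\), and \(\sigma^2=1+\|\gamma\|^2\) forces \(v=0\).
Sufficiency in (a) follows from (b): choose \(\rho>1/(1-3\|c\|^2)\),
\(\gamma=\sqrt{2\rho}\,c\) and \(\sigma^2=\rho(1-\|c\|^2)\). It remains to
construct the limits in (b). We use nested projections to obtain a
nonnegative kernel with prescribed eigenvalues, as \citet{Soules1983} did for
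matrices.

\paragraph{The population.}
Fix \(\eta\in(0,1]\), \(t\ge0\) and \(\beta\in\ell^2_\downarrow\) with
\(s:=1-\eta\beta_1\ge0\). Let \(N\) satisfy \(\Pp(N=0)=1-\eta\) and
\(\Pp(N=r)=\eta2^{-r}\) for \(r\ge1\). Let \(\mathcal A_r\) consist of the
\(r\) events \(\{N=1\},\ldots,\{N=r-1\},\{N\ge r\}\). We attach an event
\(E_j\) to each coordinate. For each \(r\) and \(E\in\mathcal A_r\), attach
\(E\) to
\[
 \lfloor p(\beta_r-\beta_{r+1})\Pp(E)\rfloor
\]
coordinates, which we call \emph{linked}. Their proportion is at most
\(\eta\beta_1\) and tends to this value. To the other coordinates attach
events of probability \(\pi_p=1/\max(1,t\sqrt p)\), independent of each other
and of \(N\). With \(\bm g\sim N_p(\bm0,\bm I_p)\) independent of all events,
put
\[
 \xi_j=\ind_{E_j}/\Pp(E_j),\qquad\epsilon_j=\sqrt{\xi_j}\,g_j.
\]
Then \(\Sig=\bm I_p\) and \(\tau=p\). A linked coordinate from
\(\mathcal A_r\) has \(1/\Pp(E_j)\le\min(2^r/\eta,\,p\beta_r)\). Therefore
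\begin{equation}\label{eq:rare}
 \max_j\E\xi_j^2=\max_j1/\Pp(E_j)=o(p).
\end{equation}

\paragraph{The spikes.}
List the diagonal features first. Sign symmetry gives
\begin{equation}\label{eq:maskOmega}
 \Om=\{\Cov(\bm\xi)\oplus\bm0\}+\diag(2\E\xi_a\xi_b)_{a\le b}.
\end{equation}
By \eqref{eq:rare}, the second term and the unlinked block of
\(\Cov(\bm\xi)\) have operator norm \(o(p)\). The linked block, divided by
\(p\), has the same nonzero eigenvalues as the doubly centered version of the
kernel
\[
 k_p(N,N')=p^{-1}\sum_{j\text{ linked}}\xi_j\xi_j',
\]
where primes denote an independent copy. We have \(0\le k_p\le k\) and
\(k_p\to k\) pointwise, with
\[
 k(N,N')=\sum_{r\ge1}(\beta_r-\beta_{r+1})
          \sum_{E\in\mathcal A_r}\frac{\ind_E(N)\ind_E(N')}{\Pp(E)}.
\]
The inner sums are kernels of nested orthogonal projections of ranks
\(1,2,\ldots\). Hence \(k\) has eigenvalues \(\beta_r\),
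\(\E k^2=\|\beta\|^2\) and \(\E k=\eta\beta_1\). In particular \(k_p\to k\)
in \(L^2\). The first eigenfunction is proportional to \(\ind\{N\ge1\}\), and
the others have mean zero. Centering multiplies the first eigenvalue by
\(1-\eta\) and leaves the others unchanged. Thus the nonzero terms of
\(\gamma\) are those of
\begin{equation}\label{eq:builtgamma}
 (1-\eta)\beta_1,\ \beta_2,\ \beta_3,\ldots.
\end{equation}

\paragraph{The variance.}
Write \(H=H_1+H_2\) for the independent, symmetric contributions of the
linked and unlinked coordinates. Given \(N,N'\), the second and fourth
moments of \(H_1\) are
\[
 k_p\qquad\text{and}\qquad
 3k_p^2+6p^{-2}\sum_{j\text{ linked}}\xi_j^2\xi_j'^2,
\]
and its sixth moment is at most \(Ck^3\). The last displayed term is at most
\(6k^2\). It tends to zero pointwise, since the linked \(\xi_j\) are bounded
for each value of \(N\). So \(\E H_1^2\to1-s\) and
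\(\E H_1^4\to3\|\beta\|^2\). Treating \(\{k\le K\}\) and \(\{k>K\}\)
separately shows that \(H_1^4\) is uniformly integrable.

The variable \(H_2\) is a sum of \(\{s+o(1)\}p\) independent symmetric terms
with moments of order \(2l\) equal to
\(\{(2l-1)!!\}^2p^{-1}(p\pi_p^2)^{1-l}\). As \((p\pi_p^2)^{-1}\to t^2\), we
get \(\E H_2^2\to s\), \(\E H_2^4\to3s^2+9st^2\) and \(\E H_2^6=O(1)\). Thus
Assumption~\ref{ass:ui} holds, and
\[
 \E H^4\to3+3\|\beta\|^2-3\eta^2\beta_1^2+9st^2.
\]
Next, \(p^{-1}\sum_{j\text{ linked}}\xi_j\) converges boundedly to
\(\beta_1\ind\{N\ge1\}\). With \eqref{eq:rare}, this gives
\(v_n=\Var(\|\eps\|^2/p)\to\beta_1^2\eta(1-\eta)\). Substituting these limits
and \eqref{eq:builtgamma} into \eqref{eq:H4} yields
\[
 \sigma^2=1+\|\gamma\|^2+2\beta_1^2\eta(1-\eta)+\tfrac92st^2.
\]

\paragraph{Choice of parameters.}
If the target has \(\sigma^2=1+\|\gamma\|^2\) and \(\gamma_1\le1\), take
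\(\eta=1\), \(t=0\) and \(\beta=(1,\gamma_1,\gamma_2,\ldots)\). If
\(\sigma^2>1+\|\gamma\|^2\), take
\(\beta=(\gamma_1/(1-\eta),\gamma_2,\gamma_3,\ldots)\). For small \(\eta\) we
have \(s>0\) and \(2\beta_1^2\eta(1-\eta)<\sigma^2-1-\|\gamma\|^2\), and
\(t\) can be chosen to supply the difference.
Proposition~\ref{prop:limit} finishes the proof.

\subsection{Proof of Corollary~\ref{cor:kurtosis}}
Work along a regular subsequence. By \eqref{eq:rhobound}, \(\rho\ge1\), and
\(\rho=1\) forces \(v=0\) and \(\gamma=0\). In view of \eqref{eq:H4} and
\(\Var(W_{\sigma,\gamma})=\rho\), each of the statements \(\E H^4\to3\) and
\(L\Rightarrow N(0,1)\) is equivalent to \(\rho=1\).

The kurtosis bound passes to the mixture, and conditioning on \(\eps'\) gives
\(\E H^4\le\kappa(1+v_n)\). Hence
\(2\rho\le\kappa-1+(\kappa-2)v\le(\kappa-1)(1+2v)\). Now
\eqref{eq:rhobound} gives \(3\|c\|^2\le1-(1+2v)/\rho\le1-2/(\kappa-1)\).

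\section{Worst-case size}\label{app:size}
\subsection{Proof of Theorem~\ref{thm:size}: reduction to one parameter}
The claim about the Li--Chen test follows from
Theorem~\ref{thm:classification}(b) with \(\gamma=0\) and \(\sigma\ge1\). For
the lower bound in \eqref{eq:sandwich}, take \(\nu\) equal weights in
\eqref{eq:alphastar} and let \(\|c\|^2\uparrow1/3\).

For the upper bound we enlarge the family and vary the weights, in the manner
of \citet{SB2003}. Put \(z=z_{1-\alpha}>0\), \(\theta_0=\sqrt{2/3}\) and
\[
 \psi_\theta(t)=-t^2\int_0^1\frac{u\,du}{1-iu\theta t},
\]
which equals \(\{-\log(1-i\theta t)-i\theta t\}/\theta^2\) for \(\theta>0\).
For a probability measure \(\mu\) on \([0,\theta_0]\), let \(Y_\mu\) have
characteristic function
\[
 \varphi_\mu(t)=\exp\Big\{-\frac{t^2}3+\frac13\int\psi_\theta(t)\,
                    \mu(d\theta)\Big\}.
\]
If \(\|c\|^2\le1/3\), then \(\zeta_c\) corresponds to
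\(\mu=(1-3\|c\|^2)\delta_0+3\sum_rc_r^2\delta_{\sqrt2c_r}\). By inversion,
\begin{equation}\label{eq:inversion}
 \Pp(Y_\mu>z)=\frac12+\frac1\pi\int_0^\infty
         \operatorname{Im}\{e^{-itz}\varphi_\mu(t)\}\frac{dt}t.
\end{equation}
This probability is weakly continuous in \(\mu\), so it has a maximizer
\(\mu\). We show that \(\mu\) is a point mass. This suffices, because
\(\delta_\theta\) gives \(G_\alpha(\nu)\) with \(\nu=2/(3\theta^2)\ge1\), and
\(\delta_0\) gives its limit as \(\nu\to\infty\).

Let \(f\) be the density of \(Y_\mu\), and let \(\mathcal E\) be standard
exponential. Set
\[
 h(\theta)=-\E f'(z-\theta\mathcal E),\qquad
 \Psi(\theta)=\int_0^1u\,h(u\theta)\,du.
\]
The derivative of \eqref{eq:inversion} in the direction
\(\delta_\theta-\mu\) is \(\{\Psi(\theta)-\int\Psi\,d\mu\}/3\);
differentiation is justified by \(|\varphi_\mu(t)|\le e^{-t^2/3}\). Therefore
\(\mu\) is carried by the maximizers of \(\Psi\) on \([0,\theta_0]\).

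We need two properties of \(f\). First, \(Y_\mu\) is the sum of a normal
variable and an independent extended generalized gamma convolution, that is,
a weak limit of shifted linear combinations of independent gamma variables.
By \citet{Kwasnicki2020}, the \(j\)th derivative of the density of such a sum
changes sign exactly \(j\) times. Thus \(-f'\) first decreases from zero,
then increases, and then decreases to zero. The monotonicity is strict
because \(f\) is analytic. In particular, \(\{x:-f'(x)\ge\lambda\}\) is an
interval for every \(\lambda>0\).

Second, \(-f'(z)>0\). Differentiating \(\varphi_\mu\) and inverting gives
\[
 xf(x)=-\frac23f'(x)-\frac13\int\E f'(x-\theta\mathcal E)\,\mu(d\theta).
\]
At the mode we have \(f'(x)=0\) and, for \(\theta>0\),
\(\E f'(x-\theta\mathcal E)=\{f(x)-\E f(x-\theta\mathcal E)\}/\theta\ge0\).
So the mode is at most zero and lies to the left of \(z\).

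Now put \(\lambda=2\max_{[0,\theta_0]}\Psi\ge h(0)>0\). For \(\theta>0\),
\[
 h(\theta)-\lambda
 =\theta^{-1}\int_0^\infty\{-f'(z-y)-\lambda\}e^{-y/\theta}\,dy.
\]
A Laplace transform has no more sign changes than its integrand. Hence
\(h-\lambda\) changes sign at most twice on \((0,\infty)\). If zero maximizes
\(\Psi\), then \(z\) lies in the interval \(\{-f'\ge\lambda\}\), and there is
at most one sign change.

On the other hand,
\[
 \int_0^\theta x\{h(x)-\lambda\}\,dx=\theta^2\{\Psi(\theta)-\lambda/2\}
\]
is nonpositive on \([0,\theta_0]\) and vanishes at zero and at each
maximizer. The function \(h-\lambda\) is analytic on \((0,\infty)\) and tends
to \(-\lambda\) at infinity, so it vanishes on no interval. Between two zeros
of the integral, it must take a negative value and later a positive one. One
positive maximizer therefore forces two sign changes, and two positive
maximizers force four. Hence the maximizer is unique, and
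\eqref{eq:sandwich} is proved.

\subsection{Proof of Theorem~\ref{thm:size}: the 5\% level}
Take \(z=1.6448536\ldots\). The lower bound follows from \eqref{eq:G2}. For
the upper bound, write \(Y_\theta\) for \(Y_{\delta_\theta}\) and
\(\widetilde G(\theta)=\Pp(Y_\theta>z)\). The integral form of
\(\psi_\theta\) gives \(|\partial_\theta\psi_\theta|\le t^3/3\) and
\(|\partial_\theta^2\psi_\theta|\le t^4/2\). By \eqref{eq:inversion},
\[
 |\widetilde G''(\theta)|\le\frac1\pi\int_0^\infty
   \Big(\frac{t^5}{81}+\frac{t^3}6\Big)e^{-t^2/3}\,dt=\frac{13}{12\pi}.
\]
On an interval of length \(\ell\), therefore, \(\widetilde G\) exceeds its
larger endpoint value by at most \(0.0432\,\ell^2\).

We evaluate the endpoints by the method of \citet{Davies1973}. Let
\(t_k=0.8(k+\frac12)\), \(a=1/(3\theta^2)\) and
\[
 S(\theta)=\frac12-\frac1\pi\sum_{k=0}^5
 \frac{e^{-t_k^2/3}
       \sin\{zt_k+a(\theta t_k-\arctan\theta t_k)\}}
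      {(k+\frac12)(1+\theta^2t_k^2)^{a/2}},
\]
extended to \(\theta=0\) by continuity. By the Fourier series of the square
wave, the same expression summed over all \(k\ge0\) equals
\(\Pp[\sin\{0.4(Y_\theta-z)\}>0]\). The omitted terms total less than
\(7\times10^{-6}\) in absolute value. That probability differs from
\(\widetilde G(\theta)\) by at most \(\Pp(|Y_\theta-z|>2.5\pi)\).

For real \(b<1/\theta_0\),
\(\log\E e^{bY_\theta}=\frac{b^2}3\{1+\int_0^1u(1-u\theta b)^{-1}du\}\). This
is at most \(1.37\) for \(b=1.15\), and at most \(b^2/2\) for \(b<0\).
Chernoff's inequality gives \(\Pp(|Y_\theta-z|>2.5\pi)<7.2\times10^{-5}\).
Thus \(|S-\widetilde G|<8\times10^{-5}\) on \([0,\theta_0]\). To four decimal
places, the six-term sum has the following values.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
\(\theta\)&\(0\)&\(0.2\)&\(1/3\)&\(0.45\)&\(1/\sqrt3\)&\(0.7\)&\(\sqrt{2/3}\)\\
\(S(\theta)\)&0.0500&0.0534&0.0548&0.0555&0.0556&0.0553&0.0547\\
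\bottomrule
\end{tabular}
\end{center}
Including rounding, each entry is within \(0.00013\) of \(\widetilde G\). The
largest of the six interval bounds arises on \([0.45,1/\sqrt3]\), where it is
at most \(0.0556+0.00013+0.00071<0.0565\).

\section{Moment tensors of higher order}\label{app:higher}
For \(q>2\), partial contractions of an eigentensor need not vanish. We
handle them by writing each tensor as a polynomial in tensors whose partial
contractions do vanish. Decompositions of this kind are known for Wiener
chaos \citep{DeServedio2014,HMP2024,Assaad2026}, and the ultraproduct
formulation parallels \citet{ESS2019}. We prove the version that is needed.

\begin{lemma}[Symmetrization]\label{lem:sperner}
Let \(\bA_1,\ldots,\bA_k\) be orthonormal symmetric tensors of order
\(q\ge2\), depending on \(n\), with \(\|\bA_r\|_{(1)}\to0\). For fixed real
numbers \(\beta_1,\ldots,\beta_k\),
\[
 \limsup_n\Big\|\Sym\sum_r\beta_r\bA_r\otimes\bA_r\Big\|^2
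 \le\omega_q\sum_r\beta_r^2.
\]
\end{lemma}

\begin{proof}
It suffices to bound the limit along an arbitrary free ultrafilter, and all
limits in this proof are taken along it. To a symmetric tensor \(\bA\) of
order \(j\) associate the polynomial
\(P_{\bA}(\bm x)=\langle\bA,\bm x^{\otimes j}\rangle\), with inner product
\(\langle P_{\bA},P_{\bm B}\rangle=j!\langle\bA,\bm B\rangle\).
Multiplication corresponds to the symmetrized tensor product, so it is
bounded in fixed degrees, uniformly in \(p\). Let \(\mathcal H_j\) be the
Hilbert space of bounded sequences of such polynomials of degree \(j\), with
the limiting inner product, modulo sequences of norm zero. Multiplication
induces continuous bilinear maps
\(\mathcal H_i\times\mathcal H_j\to\mathcal H_{i+j}\).

Let \(\mathcal P_j\subset\mathcal H_j\) be the orthogonal complement of all
products of two elements of lower positive degrees. We have
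\(\langle P_{\bA},P_{\bm B}P_{\bm B'}\rangle
=j!\langle\bA,\bm B\otimes\bm B'\rangle\). Taking leading singular vectors
for \(\bm B,\bm B'\) shows that, for \(0<i<j\),
\begin{equation}\label{eq:primitive}
 P_{\bA}\perp\mathcal H_i\mathcal H_{j-i}
 \quad\Longleftrightarrow\quad\lim\|\bA\|_{(i)}=0.
\end{equation}

Let \(P_1,\ldots,P_a,Q_1,\ldots,Q_b\) belong to \(\bigcup_j\mathcal P_j\),
with the two lists having equal total degree. We claim that
\begin{equation}\label{eq:wick}
 \langle P_1\cdots P_a,Q_1\cdots Q_b\rangle
 =\sum_\pi\prod_l\langle P_l,Q_{\pi(l)}\rangle,
\end{equation}
where \(\pi\) runs over the degree-preserving bijections between the lists.
For each \(n\), the left side is a sum of full contractions, one for each
matching of the tensor indices of the \(P\)'s with those of the \(Q\)'s.
Suppose that two tensors \(\bA,\bm B\) share exactly \(i\) indices, where
\(i\) is positive and less than the order of one of them, say \(\bA\). Their
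contraction has norm at most \(\|\bA\|_{(i)}\|\bm B\|\), which tends to zero
by \eqref{eq:primitive}. Contracting the other tensors one at a time
multiplies this bound by at most their norms. Thus only matchings of whole
factors survive. A matched pair of degree \(j\) admits \(j!\) index
matchings, which proves \eqref{eq:wick}.

Choose an orthonormal basis of each \(\mathcal P_j\), and regard its elements
as variables \(y_s\) of weight \(j\). By \eqref{eq:wick}, the monomials
\(y^{\bm a}/\sqrt{\bm a!}\) of total weight \(j\) are orthonormal. Induction
on \(j\) and continuity of multiplication show that they form a basis of
\(\mathcal H_j\).

The elements \(R_r=P_{\bA_r}/\sqrt{q!}\) are orthonormal in \(\mathcal H_q\).
By \eqref{eq:primitive}, their expansions
\(R_r=\sum_{\bm a}u_{r\bm a}y^{\bm a}/\sqrt{\bm a!}\) contain no variable of
weight one. Each monomial that appears has therefore at most
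\(m=\lfloor q/2\rfloor\) factors. Put
\(t_{\bm a\bm b}=\sum_r\beta_ru_{r\bm a}u_{r\bm b}\), so that
\(\sum t_{\bm a\bm b}^2=\sum_r\beta_r^2\). Then
\[
 \Big\|\sum_r\beta_rR_r^2\Big\|^2
 =\sum_{\bm d}\Big\{\sum_{\bm a+\bm b=\bm d}
        \binom{\bm d}{\bm a}^{1/2}t_{\bm a\bm b}\Big\}^2
 \le\Big\{\max_{\bm d}\sum_{\bm a}\binom{\bm d}{\bm a}\Big\}\sum_r\beta_r^2.
\]
Here \(y^{\bm d}\) has at most \(2m\) factors, and the sum inside the maximum
is over \(\bm a\le\bm d\) of weight \(q\). This sum counts the subsets of the
factors of \(y^{\bm d}\), listed with multiplicity, whose total weight is
\(q\). No such subset contains another. By Sperner's theorem, there are at
most \(\binom{2m}m\) of them. Finally,
\[
 \Big\|\sum_r\beta_rR_r^2\Big\|^2
 =\binom{2q}q\lim\Big\|\Sym\sum_r\beta_r\bA_r\otimes\bA_r\Big\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:higher}}
Let \(\beta_{nr}\) and \(\gamma_{nr}\) be the ordered eigenvalues of
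\(\bM_{2q}\) and \(\Cov(\eps^{\otimes q})=\bM_{2q}-\bM_q\otimes\bM_q\),
viewed as \(p^q\times p^q\) matrices. Pass to a subsequence on which they
converge to \(\beta_r\) and \(\gamma_r\), and on which
\[
 \|\bM_{2q}\|^2=\E H^{2q}\to\Lambda\ge1,\qquad
 \sum_r\gamma_{nr}^2\to2\sigma^2+\|\gamma\|^2.
\]
If \(\beta_k>0\), let \(\bA_1,\ldots,\bA_k\) be leading orthonormal
eigentensors of \(\bM_{2q}\). Lemma~\ref{lem:flat}, applied to
\(f(\bm x)=\beta_{nr}^{-1/2}\langle\bA_r,\bm x^{\otimes q}\rangle\), gives
\(\|\bA_r\|_{(1)}\to0\). Since \(\bM_{2q}\) is symmetric,
Lemma~\ref{lem:sperner} yields
\[
 \sum_{r\le k}\beta_r^2
 =\lim\Big\langle\bM_{2q},\Sym\sum_{r\le k}\beta_r\bA_r\otimes\bA_r\Big\rangle
 \le\Big(\Lambda\omega_q\sum_{r\le k}\beta_r^2\Big)^{1/2}.
\]
Thus \(\|\beta\|^2\le\omega_q\Lambda\). Interlacing gives
\(\beta_{n,r+1}\le\gamma_{nr}\le\beta_{nr}\), so
\(\|\gamma\|^2\le\omega_q\Lambda\) and
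\[
 2\sigma^2=\lim_{k\to\infty}\lim_n\sum_{r>k}\gamma_{nr}^2
 =\Lambda-\|\beta\|^2\ge(1-\omega_q)\Lambda>0.
\]
By Lemma~\ref{lem:invariance}, the standardized statistic tends to
\(\zeta_c\) with
\(\|c\|^2=\|\gamma\|^2/(\|\gamma\|^2+2\sigma^2)\le\omega_q\).

For sharpness, let \(q\) be even. In both groups take
\(\eps=\eta^{-1/2}I\bm g\), where \(I\) is Bernoulli with mean
\(\eta\in(0,1)\) and independent of \(\bm g\sim N_p(\bm0,\bm I_p)\). All
moments of \(H\) are bounded in \(p\). With
\(\bm N_j=\E\bm g^{\otimes j}\),
\[
 (1-\eta)\bm N_q\otimes\bm N_q\preceq
 \eta^{q-1}\Cov(\eps^{\otimes q})
 =\bm N_{2q}-\eta\bm N_q\otimes\bm N_q\preceq\bm N_{2q}.
\]
For even \(j\),
\(\|\bm N_j\|^2=\E(\bm g^\top\bm g')^j\sim(j-1)!!\,p^{j/2}\) as
\(p\to\infty\). Every limit therefore has
\[
 c_1^2\ge(1-\eta)^2\frac{\{(q-1)!!\}^2}{(2q-1)!!}=(1-\eta)^2\omega_q.
\]
Since \(\eta\) can be arbitrarily small, the constant \(\omega_q\) is sharp.

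\end{document}
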